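\documentclass[a4paper,12pt]{article}
\usepackage{geometry,enumitem,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\V}{\mathrm{V}}
\newcommand{\pto}{\overset{\mathrm{p}}{\to}}
\allowdisplaybreaks

\title{A short proof of triple robustness and asymptotic linearity for cumulative incidence estimates with external controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External controls can sharpen the estimate of a cumulative incidence in a randomized trial if they share the cause-specific hazard of interest with the trial controls.
Su, Rytgaard, Ravn and Eriksson proposed an estimator for this setting, and their main theorem concerns its triple robustness and asymptotic linearity.
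We give a short proof of both properties for discrete, continuous and mixed event times.
The remainder follows from the product rule.
No second moments have to be estimated, because the Donsker condition already in the theorem turns convergence in probability into convergence in mean square.
We also show by counterexamples that the original statement needs correction.
Its second robustness condition must involve the trial censoring hazard in place of the selection score, and positivity conditions used tacitly in its proof cannot be omitted.
We prove the whole theorem with these corrections, and with weaker versions of the remaining assumptions.
\end{abstract}

\noindent\textbf{Keywords} Backward equation; Competing risks; Data fusion; Donsker class.

\section{Introduction}

The control arm of a randomized trial can be supplemented by subjects from another study.
With competing risks, the two groups may plausibly share the hazard of the event of interest while differing in mortality and in censoring.
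\citet{su} constructed a fusion estimator of the cumulative incidence under this assumption.
Their Theorem~1 lists three conditions for consistency and gives an asymptotically linear expansion.

The original proof rests on two long calculations.
One (their Lemma~S3) finds the remainder by expanding a difference of cumulative incidences into iterated integrals.
The other (their Lemma~S4) proves mean-square convergence of the estimated influence function by splitting its error into ten terms, each of which needs a second-moment bound.

In this work, we reduce the first calculation to the product rule and remove the need for the second.
A Donsker class is totally bounded, so a sequence in it that converges in probability also converges in mean square.
The same holds after conditioning on covariates.
It is therefore enough to study one new observation, and no bound has to be uniform or integrable over the trial population.
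At that level, one inequality for Stieltjes integrals suffices.

The remainder calculation belongs to an established line of work.
It is a form of the Duhamel equation \citep{gill}, which \citet{westling} applied to treatment-specific survival curves; see also \citet{rytgaard}.
We express it through the remaining risk of an event-free subject, a quantity familiar from augmented inverse probability weighting \citep{laan,ozenne}.
The closest precedent is \citet[Supplementary Material E.5]{deng}, who obtain multiple robustness in multi-state models from the backward equation.
Their results concern a single population with absolutely continuous hazards.
The compactness step is an elementary relative of Vitali's convergence theorem.
We have not seen it used to establish mean-square convergence of an influence function, a property that is commonly verified term by term or assumed alongside the Donsker condition \citep{maltzahn}.

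The theorem is false as originally printed.
Section~\ref{sec:comparison} lists our changes to it, and Section~\ref{sec:examples} gives a counterexample for each.
The complete proof is in Supplementary Material \S\ref{sec:proofs} and uses no result of \citet{su}.

\section{Observed data and target parameter}

Let \(T>0\) be the event time, \(J\in\{1,2\}\) the event type and \(C\) the censoring time, and put \(\tilde T=T\wedge C\) and \(\tilde J=I(T\le C)J\).
The indicator \(D\) is \(1\) in the trial and \(0\) for external controls, \(X\) denotes baseline covariates, and the binary treatment \(A\) is \(0\) whenever \(D=0\).
As in the original proof, we observe \(n\) independent copies of \(O=(\tilde T,\tilde J,A,X,D)\sim P\), with \(\alpha=P(D=1)\in(0,1)\).
Their empirical measure is \(\Pn\).

We suppress the argument \(X\) throughout.
Let \(\pi=P(D=1\mid X)\) and \(e=P(A=0\mid X,D=1)\).
For trial controls, \(\Lambda_1,\Lambda_2,\Lambda^c\) are the conditional cumulative hazards of the two events and of censoring, \(S\) and \(G\) are the conditional survival functions of \(T\) and \(C\), and \(F\) is the conditional cumulative incidence of cause~1.
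For external controls we write \(\Lambda_{01},\Lambda_{02},\Lambda^c_0,S_0,G_0\).
Time runs over \([0,\tau]\), integrals without limits are over \((0,\tau]\), \(g_-\) is the left limit of \(g\), and \(\Delta g=g-g_-\).
The target, called \(\theta_1(0)\) by \citet{su}, is
\[
  \theta=E\{F(\tau)\mid D=1\}=P\{\pi F(\tau)\}/\alpha .
\]

\begin{assumption}[Transportability and censoring]\label{asn:model}\hfill
\begin{enumerate}[label=(\roman*),nosep]
\item \(\Lambda_{01}=\Lambda_1\) where \(0<\pi<1\).
\item \((T,J)\) and \(C\) are independent given \((A,X,D)\).
\item Where \(\pi>0\), we have \(e>0\), and \(S(t)>0\) implies \(G(t)>0\).
\end{enumerate}
\end{assumption}

Where \(\pi=0\) we put \(\Lambda_1=\Lambda_{01}\).
All other hazards of a population that is absent at \(X\) are set to zero.
Cause~1 is counted among all controls and cause~2 among trial controls:
\begin{align*}
N_1(t)&=(1-A)I(\tilde T\le t,\tilde J=1), & Y_1(t)&=(1-A)I(\tilde T\ge t),\\
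N_2(t)&=D(1-A)I(\tilde T\le t,\tilde J=2), & Y_2(t)&=DY_1(t).
\end{align*}
With \(H_k=E(Y_k\mid X)\), Assumption~\ref{asn:model} gives
\begin{equation}\label{eq:mean}
H_2=\pi e(SG)_-,\qquad H_1=H_2+(1-\pi)(S_0G_0)_-,\qquad E(\d N_k\mid X)=H_k\,\d\Lambda_k .
\end{equation}

\section{Asymptotic theory for the fusion estimator}

\subsection{Estimation}

Let \(\mathcal A\) consist of the finite, nondecreasing, right-continuous functions on \([0,\tau]\) that start at zero and have jumps of size at most one.
Write \((\Pi\Lambda)(t)=\prod_{(0,t]}(1-\d\Lambda)\) for the product integral.
We are given fitted probabilities \(\hat\pi,\hat e\) and fitted hazards \(\hat\Lambda_1,\hat\Lambda_2,\hat\Lambda_{02},\hat\Lambda^c,\hat\Lambda^c_0\in\mathcal A\), jointly measurable in the sample and \(X\).
Put \(\hat\alpha=\Pn D\), \(y_1=1\), \(y_2=0\), and
\begin{gather*}
\hat U_j=\Pi\hat\Lambda_j\quad(j=1,2,02),\qquad \hat G=\Pi\hat\Lambda^c,\qquad \hat G_0=\Pi\hat\Lambda^c_0,\\
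\hat S=\hat U_1\hat U_2,\qquad \hat S_0=\hat U_1\hat U_{02},\qquad \hat F(t)=\int_{(0,t]}\hat S_-\,\d\hat\Lambda_1,\\
\hat W_k=y_k\hat S_--\frac{\hat F(\tau)-\hat F}{1-\Delta\hat\Lambda_k},\qquad
\hat K=\hat\pi\hat e\hat U_2\hat G+(1-\hat\pi)\hat U_{02}\hat G_0,\\
\hat w_1=\hat\pi(\hat U_2/\hat K)_-,\qquad \hat w_2=1/(\hat e\hat G_-).
\end{gather*}
A ratio with zero denominator is read as zero.
The estimator of \citet{su} is \(\hat\theta=\Pn\hat\ell\), where
\begin{equation}\label{eq:ell}
\hat\alpha\hat\ell=D\hat F(\tau)+\sum_{k=1}^2\int\hat w_k\frac{\hat W_k}{\hat S_-}\,(\d N_k-Y_k\,\d\hat\Lambda_k).
\end{equation}
One display in their main text omits the left limit in the cause~2 denominator; we follow their Lemma~1 and their supplement.
Symbols without hats denote the same expressions at the true values, and \(\varphi=\ell-D\theta/\alpha\) is their influence function \(\varphi_1(0)\).

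\subsection{Consistency and asymptotic linearity}

Fitted functions are evaluated at a new observation \(O\sim P\), independent of the sample.
The symbols \(o_P\) and \(O_P\) refer to the joint law of the sample and \(O\), whereas the operators \(P\) and \(E(\cdot\mid X)\) hold the sample fixed.
The norm \(\|\cdot\|_\infty\) is the supremum over time.

\begin{assumption}[Probability limits]\label{asn:limits}
There are nonrandom functions \(\bar\pi,\bar e\) of \(X\) with values in \([0,1]\) such that \(\hat\pi-\bar\pi=o_P(1)\) and \(\hat e-\bar e=o_P(1)\).
Each fitted hazard \(\hat\Lambda\) has a nonrandom limit \(\bar\Lambda\in\mathcal A\), also depending on \(X\), with \(\|\hat\Lambda-\bar\Lambda\|_\infty=o_P(1)\).
This is required on \(\{\pi>0\}\) for \(\hat\Lambda_1,\hat\Lambda_2,\hat\Lambda^c\), and on \(\{0<\pi<1\}\) for \(\hat\Lambda_{02},\hat\Lambda_0^c\).
\end{assumption}

Bars on other symbols denote their values at these limits.
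Conditions on limiting hazards are imposed only on the sets just named.

\begin{assumption}[Regularity conditions]\label{asn:reg}\hfill
\begin{enumerate}[label=(\roman*),nosep]
\item Where \(\pi>0\), the quantities \(\bar e\), \(\bar S(\tau)\) and \(\hat S(\tau)\) are positive. Where \(\pi=0\), also \(\bar\pi=0\).
\item Where \(\pi>0\), neither \(\Lambda_1\) nor \(\hat\Lambda_1\) shares a jump with \(\Lambda_2\), \(\hat\Lambda_2\) or \(\Lambda_{02}\).
\item A fixed \(P\)-Donsker class \(\mathcal F\) contains \(\ell\), and contains \(\hat\ell\) with probability tending to one.
\end{enumerate}
\end{assumption}

\begin{assumption}[Covariates absent from the trial]\label{asn:outside}
For some constant \(c>0\), wherever \(\hat\pi>0=\pi\), we have \((\hat S_0\hat G_0)(\tau)\ge c\) and \(\hat S(\tau)>0\), and the jump condition in Assumption~\ref{asn:reg}(ii) holds.
\end{assumption}

\begin{assumption}[Rate conditions]\label{asn:rate}
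Both \(P\rho_1\) and \(P\rho_2\) are \(o_P(n^{-1/2})\), where
\begin{align*}
\rho_1&=\int\bigg(\hat\pi\frac{K}{\hat K}-\pi\frac{U_2}{\hat U_2}\bigg)_{\!-}\hat W_1(1-\Delta\hat\Lambda_1)\,\d\bigg(\frac{U_1}{\hat U_1}\bigg),\\
\rho_2&=\pi\int\bigg\{\bigg(\frac{eG}{\hat e\hat G}-1\bigg)\frac{U_1}{\hat U_1}\bigg\}_{\!-}\hat W_2(1-\Delta\hat\Lambda_2)\,\d\bigg(\frac{U_2}{\hat U_2}\bigg).
\end{align*}
\end{assumption}

\begin{theorem}[Triple robustness and asymptotic linearity]\label{thm}
Under Assumptions~\ref{asn:model}--\ref{asn:outside}, each of the following implies \(\hat\theta\pto\theta\):
\begin{enumerate}[label=(\roman*),nosep]
\item \(\bar\Lambda_1=\Lambda_1\), \(\bar\Lambda_2=\Lambda_2\), and \(\bar G(\tau-)>0\);
\item \(\bar\Lambda_1=\Lambda_1\), \(\bar e=e\), \(\bar\Lambda^c=\Lambda^c\), and \(\bar G(\tau-)>0\);
\item \(\bar\Lambda_2=\Lambda_2\), \(\bar\Lambda_{02}=\Lambda_{02}\), \(\bar\Lambda^c=\Lambda^c\), \(\bar\Lambda_0^c=\Lambda_0^c\), \(\bar e=e\), and \(\bar\pi=\pi\).
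\end{enumerate}
If all seven limits equal the true values and Assumption~\ref{asn:rate} also holds, then
\[
\hat\theta-\theta=\Pn\varphi+o_P(n^{-1/2}).
\]
\end{theorem}

The three cases have a common explanation.
Each cause contributes one term to the bias, and that term vanishes if either the hazard \(\Lambda_k\) or the weight \(w_k\) is estimated consistently.
Case (i) gets both hazards right, case (ii) gets \(\Lambda_1\) and \(w_2\) right, and case (iii) gets \(w_1\) and \(\Lambda_2\) right.

\subsection{Comparison with the original statement}\label{sec:comparison}

Assumption~\ref{asn:model} is part of the model of \citet{su}, and Assumption~\ref{asn:rate} is their Assumption~S2.
Assumption~\ref{asn:limits} relaxes the \(L_2(P)\) convergence in their Assumption~6 to convergence in probability.
Assumption~\ref{asn:reg} relaxes their Assumption~S1: it has no uniform lower bounds and no restriction on shared jumps of the limiting hazards.

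There are three corrections.
First, their case (ii) reads \(\bar\Lambda_1=\Lambda_1\), \(\bar e=e\), \(\bar\pi=\pi\), which does not imply consistency.
Second, they state no positivity condition on \(\bar G\), although the proof of their Lemma~S4 treats \(\bar G_-\) as bounded away from zero.
We require only pointwise positivity, and only in cases (i) and (ii).
Third, they state their regularity conditions on the trial support, but their Lemmas~S3 and~S4 use them wherever \(\hat\pi>0\).
Assumption~\ref{asn:outside} records what we need there.
It is vacuous if \(\pi>0\) almost surely or if \(\hat\pi\) vanishes off the trial support.

\section{Counterexamples}\label{sec:examples}

Let \(\tau=3\).
In both populations and both arms, let \(C=4\) and \(J=1\), and let \(T\) equal \(3\) or \(5\) with equal probability.
Then \(\theta=1/2\), \(\Lambda_1(t)=I(t\ge3)/2\), and the cause~2 and censoring hazards vanish on \([0,3]\).

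Suppose first that there are no covariates and \(\pi=e=1/2\).
Use the true nuisance values, except for
\[
\hat\Lambda^c(t)=aI(t\ge1),\qquad \hat\Lambda_2(t)=bI(t\ge2),\qquad 0<a,b<1.
\]
Then \(\hat F(3)=(1-b)/2\) and \(\hat W_2(2)=-1/2\), so \eqref{eq:ell} becomes
\[
\hat\alpha\hat\ell=D\frac{1-b}{2}+\hat w_1(3)\bigg\{N_1(3)-\frac{1-A}{2}\bigg\}+D(1-A)\frac{b}{1-a}.
\]
The middle term has mean zero and \(\hat w_1(3)\le1\).
Whenever \(b/(1-a)\) stays bounded, the law of large numbers gives
\[
\hat\theta=\frac12+\frac{ab}{2(1-a)}+o_P(1).
\]

\begin{example}[The original case (ii)]
Take \(a=b=1/2\).
The cause~1 hazard, \(e\) and \(\pi\) are all correct, but \(\hat\theta\pto3/4\).
\end{example}

\begin{example}[No positivity of \(\bar G\)]
Take \(a=1-1/n\) and \(b=1/n\).
Both event hazards have correct limits, but \(\hat\theta\pto1\).
\end{example}

\begin{example}[No condition off the trial support]
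Now let \(X\) be uniform on \(\{0,1\}\), with the same outcome law in each stratum.
At \(X=1\), let \(\pi=e=1/2\) and use the true nuisance values.
At \(X=0\), let \(\pi=0\), \(\hat\pi=1/n\), \(\hat e=1/2\) and \(\hat\Lambda_0^c(t)=(1-1/n)I(t\ge1)\), and set the other fitted hazards to zero.
All seven limits are correct in the sense of Assumption~\ref{asn:limits}.
At \(X=0\), however, \(\hat\alpha\hat\ell=\hat w_1(3)N_1(3)\) with \(\hat w_1(3)\to2/3\).
Since \(\alpha=1/4\), we get \(\hat\theta\pto1/2+2/3\).
If instead \(\hat\Lambda_1=\Lambda_1\) at \(X=0\), then \(\rho_1=\rho_2=0\).
That stratum then contributes \(\hat w_1(3)\{N_1(3)-1/2\}\), whose variance does not vanish, so the linear expansion fails.
\end{example}

Each example satisfies Assumptions~3, 6 and~S1 of \citet{su}, after the asymptotically irrelevant truncation of \(\hat\alpha\) from below at \(1/8\).
Indeed, censoring and the two causes have different jump times, and the quantities listed in their Assumption~S1(i) are bounded below on the required sets.
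The functions \(\hat\ell\) are uniformly bounded on a finite sample space, so they lie in a Donsker class.

\section{Discussion}

The corrected case (ii) matters in practice.
If the hazard of the competing event is misspecified, protection comes from the treatment and censoring models in the trial, and a correct selection score cannot replace them.

The Donsker condition plays two roles in our proof: it controls the empirical process, and it supplies uniform integrability.
A cross-fitted version without that condition would need another source of integrability, such as uniform positivity.
That \(\varphi\) is the efficient influence function is a separate result \citep[Lemma~1]{su}, which we neither use nor reprove.

\newpage
\begin{center}{\large Supplementary material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
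\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Notation and standard results}\label{sec:tools}

Let \(\|g\|_\V\) be \(\|g\|_\infty\) plus the total variation of \(g\).
This norm is submultiplicative, and it is at most \(2b\) for a monotone function with values in \([0,b]\).
For right-continuous functions of bounded variation, the product rule reads \(\d(gh)=g_-\,\d h+h\,\d g\).

For \(\Lambda\in\mathcal A\), the product integral \(\Pi\Lambda\) is at most \(\exp(-\Lambda)\).
It is bounded away from zero before the first unit jump of \(\Lambda\), and it is zero from that jump on.
For \(\Lambda,\Lambda'\in\mathcal A\), the Duhamel equation \citep{gill} states that
\begin{equation}\label{eq:duhamel}
(\Pi\Lambda'-\Pi\Lambda)(t)=\int_{(0,t]}(\Pi\Lambda)(s-)\bigg\{\prod_{(s,t]}(1-\d\Lambda')\bigg\}\,\d(\Lambda-\Lambda')(s).
\end{equation}

Write \(\|\cdot\|_P\) for the \(L_2(P)\) norm.
We use three properties of a \(P\)-Donsker class \(\mathcal F\) (\citealp[\S2.1.2]{vw}; \citealp[Lemma~19.24]{vdv}):
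\begin{enumerate}[label=(D\arabic*),nosep]
\item \(\mathcal F\) is totally bounded for the seminorm \(\mathrm{sd}(f)=\|f-Pf\|_P\);
\item \(\sup_{f\in\mathcal F}|(\Pn-P)f|=o_P(1)\);
\item if \(f\in\mathcal F\), \(\hat f\in\mathcal F\) with probability tending to one, and \(\|\hat f-f\|_P=o_P(1)\), then \((\Pn-P)(\hat f-f)=o_P(n^{-1/2})\).
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Three lemmas}

\begin{lemma}[Compactness]\label{lem:compact}
Let \(\mathcal G\subset L_2(P)\) be totally bounded for \(\mathrm{sd}\), and let \(\hat f\in\mathcal G\) with probability tending to one.
If \(\hat f(O)-f(O)=o_P(1)\) for a fixed real function \(f\), then \(\|\hat f-f\|_P=o_P(1)\).
\end{lemma}

\begin{proof}
Let nonrandom \(f_n\in\mathcal G\) converge to \(f\) in measure.
Any subsequence has a further subsequence along which \(f_n-Pf_n\) converges in \(L_2(P)\).
Along it, the constants \(Pf_n=f_n-(f_n-Pf_n)\) converge in measure, and hence as numbers.
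Thus \(f_n\) converges in \(L_2(P)\), necessarily to \(f\).
It follows that for each \(\varepsilon>0\) there is \(\delta>0\) such that \(g\in\mathcal G\) and \(P(|g-f|\wedge1)<\delta\) imply \(\|g-f\|_P<\varepsilon\).
By hypothesis, the expectation of \(P(|\hat f-f|\wedge1)\) tends to zero, and Markov's inequality finishes the proof.
\end{proof}

The next bounds are standard \citep[compare][]{gill}.
We include a proof because our integrands need not be continuous from either side.

\begin{lemma}[Continuity]\label{lem:cont}
For \(\Lambda,\Lambda'\in\mathcal A\), a function \(g\) of bounded variation and an interval \(B\subset(0,\tau]\),
\[
\bigg|\int_B g\,\d(\Lambda-\Lambda')\bigg|\le2\|g\|_\V\|\Lambda-\Lambda'\|_\infty,\qquad
\|\Pi\Lambda-\Pi\Lambda'\|_\infty\le8\|\Lambda-\Lambda'\|_\infty .
\]
\end{lemma}

\begin{proof}
The measure \(\d(\Lambda-\Lambda')\) gives every interval a mass of absolute value at most \(2\|\Lambda-\Lambda'\|_\infty\).
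Take the Jordan decomposition \(g=g(0)+g_1-g_2\) and write \(g_i=\int_0^{g_i(\tau)}I(g_i>u)\,\d u\).
Each set \(B\cap\{g_i>u\}\) is an interval, which gives the first bound.
The second follows from the first, since the integrand in \eqref{eq:duhamel} is a product of two monotone functions with values in \([0,1]\).
\end{proof}

Where \(\pi+\hat\pi>0\), define the fitted remaining risk and the two remainders by
\[
\hat m=\frac{\hat F(\tau)-\hat F}{\hat S},\qquad
R_k=\int(H_k\hat w_k-\pi S_-)(y_k-\hat m)\,\d(\Lambda_k-\hat\Lambda_k).
\]
Where \(\pi=\hat\pi=0\), we have \(\hat\ell=0\) almost surely, and we put \(R_k=0\).

\begin{lemma}[Remainder]\label{lem:rem}
Suppose Assumptions~\ref{asn:model}, \ref{asn:reg} and~\ref{asn:outside} hold.
Where \(\pi+\hat\pi>0\), we have \(0\le\hat m\le1\), \(\|\hat m\|_\V\le1+\hat\Lambda_1(\tau)+\hat\Lambda_2(\tau)\), and, \(P\)-almost surely,
\begin{equation}\label{eq:rep}
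\hat\alpha\hat\ell=D\hat m(0)+\sum_k\int\hat w_k(y_k-\hat m)(\d N_k-Y_k\,\d\hat\Lambda_k).
\end{equation}
Where \(\pi>0\),
\begin{equation}\label{eq:risk}
F(\tau)-F(t)-S(t)\hat m(t)=\sum_k\int_{(t,\tau]}S_-(y_k-\hat m)\,\d(\Lambda_k-\hat\Lambda_k).
\end{equation}
For almost every \(X\),
\begin{equation}\label{eq:bias}
\hat\alpha E(\hat\ell\mid X)=\pi F(\tau)+R_1+R_2 .
\end{equation}
\end{lemma}

\begin{proof}
We have \(\d S=-S_-\,\d(\Lambda_1+\Lambda_2)\) and \(\d F=S_-\,\d\Lambda_1\).
The same equations hold with hats, because \(\hat\Lambda_1\) and \(\hat\Lambda_2\) share no jump.
In particular \(0\le\d\hat F\le-\d\hat S\), so \(0\le\hat m\le1\).
The product rule gives
\[
\d(F+S\hat m)=S_-\bigg\{\d\hat m+\sum_k(y_k-\hat m)\,\d\Lambda_k\bigg\}.
\]
With hats throughout, the left side is zero, since \(\hat F+\hat S\hat m\) is constant.
This yields the backward equation \(\d\hat m=-\sum_k(y_k-\hat m)\,\d\hat\Lambda_k\), and with it the bound on \(\|\hat m\|_\V\).
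Substituting it into the display and integrating over \((t,\tau]\), with \(\hat m(\tau)=0\), proves \eqref{eq:risk}.

By definition, \(\hat W_k/\hat S_-=y_k-(1-\Delta\hat\Lambda_{3-k})\hat m\).
The jumps of \(\hat\Lambda_{3-k}\) form a countable set that is null for \(\d\hat\Lambda_k\) and \(\d\Lambda_k\), and hence almost surely for \(\d N_k\) by \eqref{eq:mean}.
This proves \eqref{eq:rep}.
For fixed \(X\) its integrands are bounded, so \eqref{eq:mean} gives
\[
\hat\alpha E(\hat\ell\mid X)=\pi\hat m(0)+\sum_k\int H_k\hat w_k(y_k-\hat m)\,\d(\Lambda_k-\hat\Lambda_k).
\]
This is \eqref{eq:bias} if \(\pi=0\).
Otherwise, eliminate \(\hat m(0)\) by \eqref{eq:risk} at \(t=0\).
\end{proof}

The exceptional null set in \eqref{eq:rep} depends on the sample.
This is harmless, since we use \eqref{eq:rep} only at the new observation.

\subsection{Proof of Theorem~\ref{thm}}

\paragraph{Outside the trial support.}
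On \(\{\pi=0\}\) we have \(D=0\), \(\ell=0\) and \(\hat\pi=o_P(1)\).
If \(0<\hat\pi\le1/2\), Assumption~\ref{asn:outside} gives \(\hat w_1\le2\hat\pi/c\) and \(\hat\Lambda_1(\tau)\le\log(1/c)\).
By \eqref{eq:rep}, \(|\hat\alpha\hat\ell|\) is then at most a constant times \(\hat\pi\).
Hence \(\hat\alpha\hat\ell\) and its conditional mean \(R_1+R_2\) are both \(o_P(1)\) on this set.

\paragraph{Consistency.}
We work first on \(\{\pi>0,\ \bar G(\tau-)>0\}\).
By Lemma~\ref{lem:cont}, uniform convergence of a fitted hazard carries over to its product integral.
The functions \(\hat\pi/\hat K_-\) and \(\hat w_2\) are nondecreasing and at most \(1/\{\hat e\hat U_2(\tau)\hat G(\tau-)\}\) whenever this denominator is positive, and the denominator has a positive limit.
Together with Lemma~\ref{lem:rem}, this shows that
\begin{equation}\label{eq:tight}
\hat\Lambda_k(\tau),\quad\|\hat m\|_\V,\quad\|\hat w_k\|_\V\quad\text{are all }O_P(1).
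\end{equation}
There are now two ways to obtain \(R_k=o_P(1)\).
\begin{enumerate}[label=(\alph*)]
\item \emph{The hazard is correct.}
Since \(H_k\) and \(S_-\) are monotone with values in \([0,1]\), the integrand of \(R_k\) has variation norm \(O_P(1)\).
If \(\bar\Lambda_k=\Lambda_k\), Lemma~\ref{lem:cont} gives \(R_k=o_P(1)\).

\item \emph{The weight is correct.}
In cases (ii) and (iii), \(\hat e\hat G_-\) converges uniformly to \(eG_-\ge eG(\tau-)>0\), so \(\|\hat w_2-w_2\|_\infty=o_P(1)\).
In case (iii), \(\hat K_-\) converges uniformly to \(K_-\ge\pi eU_2(\tau)G(\tau-)>0\), so also \(\|\hat w_1-w_1\|_\infty=o_P(1)\).
This includes \(\{\pi=1\}\), where the external part of \(\hat K\) is at most \(1-\hat\pi=o_P(1)\).
By \eqref{eq:mean} and the jump condition, \(H_1=(U_1K)_-\).
Thus \(H_kw_k=\pi S_-\) for each of these weights, and \(\int H_k\,\d\Lambda_k\le1\) gives
\[
|R_k|\le\|\hat w_k-w_k\|_\infty\{1+\hat\Lambda_k(\tau)\}=o_P(1).
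\]
\end{enumerate}
In each of the three cases, (a) or (b) applies to each cause.

Case (iii) also allows \(G(\tau-)=0\).
As \(\Lambda^c=\bar\Lambda^c\in\mathcal A\), the first zero \(\sigma\) of \(G\) then satisfies \(G(\sigma-)>0\).
Assumption~\ref{asn:model}(iii) forces \(S(\sigma)=0\), and \(U_2=\bar U_2>0\) forces \(U_1(\sigma)=0\).
So \(H_1\), \(H_2\) and \(S_-\) vanish after \(\sigma\).
The argument above then applies with norms over \([0,\sigma]\) and with \(\sigma-\) in place of \(\tau-\).

We have shown that \(R_1+R_2=o_P(1)\), so \eqref{eq:bias} gives \(E(\hat\ell\mid X)=\pi F(\tau)/\alpha+o_P(1)\).
Conditioning does not increase \(\mathrm{sd}\), so \(\{E(f\mid X):f\in\mathcal F\}\) is totally bounded by (D1).
Lemma~\ref{lem:compact} upgrades the convergence to \(L_2(P)\), whence \(P\hat\ell\pto\theta\).
By (D2), \(\hat\theta\pto\theta\).

\paragraph{Asymptotic linearity.}
Let all limits be correct.
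On \(\{\pi>0\}\) we have \(S(\tau)=\bar S(\tau)>0\), and so \(G(\tau)>0\).
Hence \eqref{eq:tight} holds, and both weights converge uniformly by (b).
The left side of \eqref{eq:risk} equals \(S(t)(m-\hat m)(t)\), so Lemma~\ref{lem:cont} gives \(\|\hat m-m\|_\infty=o_P(1)\).
Therefore \(\hat g_k=\hat w_k(y_k-\hat m)\) satisfies \(\|\hat g_k-g_k\|_\infty=o_P(1)\) and \(\|\hat g_k\|_\V=O_P(1)\).
Applying \eqref{eq:rep} at the fitted and at the true values, we get
\begin{align*}
\hat\alpha\hat\ell-\alpha\ell={}&D(\hat m-m)(0)+\sum_k\int(\hat g_k-g_k)(\d N_k-Y_k\,\d\Lambda_k)\\
&+\sum_k\int\hat g_kY_k\,\d(\Lambda_k-\hat\Lambda_k).
\end{align*}
The first line is \(o_P(1)\) by uniform convergence, and the second by Lemma~\ref{lem:cont}.
Together with the result on \(\{\pi=0\}\), this shows that \(\hat\ell(O)-\ell(O)=o_P(1)\).
By (D1) and Lemma~\ref{lem:compact}, \(\|\hat\ell-\ell\|_P=o_P(1)\).
Now (D3) and \eqref{eq:bias} give
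\begin{equation}\label{eq:final}
\hat\theta-\theta=(\Pn-P)\ell-\frac{\theta}{\hat\alpha}(\Pn-P)D+\frac{P(R_1+R_2)}{\hat\alpha}+o_P(n^{-1/2}).
\end{equation}
At the true values, \eqref{eq:bias} gives \(P\ell=\theta\), that is, \(P\varphi=0\).
The first two terms of \eqref{eq:final} therefore sum to \(\Pn\varphi+o_P(n^{-1/2})\).

It remains to recognize the third term.
The product rule gives
\[
(1-\Delta\hat\Lambda_k)\,\d(U_k/\hat U_k)=-(U_k/\hat U_k)_-\,\d(\Lambda_k-\hat\Lambda_k).
\]
As in Lemma~\ref{lem:rem}, \(\hat W_k=\hat S_-(y_k-\hat m)\) almost everywhere for \(\d\Lambda_k\) and \(\d\hat\Lambda_k\).
Substituting both identities into \(\rho_k\), and using \(H_1=(U_1K)_-\) and \(H_2=\pi e(SG)_-\), shows that \(\rho_k=-R_k\).
By Assumption~\ref{asn:rate}, the third term of \eqref{eq:final} is \(o_P(n^{-1/2})\). \qed

\end{document}
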